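# When Full Copies Are Necessary in Distributed Convex Feasibility over One-Way Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiao, Liu and Hu solve sparsely coupled convex feasibility problems with small messages, using two-way links. This paper bounds how much of that saving survives on one-way links. It considers continuous time-invariant algorithms with a unique, correct equilibrium on certain linear test problems. A lower bound on message sizes is proved for two classes: asynchronous algorithms that converge locally uniformly under every periodic schedule, fair or not, and synchronous algorithms with a Lyapunov function that is a sum over agents. On a one-way ring of $m$ agents with scalar variables, both classes need $m$ numbers per link, the size of the whole solution. In contrast, a synchronous algorithm with a nonseparable Lyapunov function is constructed that needs only two. For scalar variables and every strongly connected network containing the dependency graph, the bound for the second class is tight within a factor $O(\Delta\log^3m)$, where $\Delta$ is the largest out-degree of the dependency graph. On the same networks, the new algorithm is optimal within a factor $2\Delta$ among asymptotically stable algorithms.**

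***Index Terms*—Convex feasibility problem, directed communication, asynchronous algorithm, lower bound, topological degree**

## I. Introduction

The convex feasibility problem asks for a point that lies in each of several closed convex sets [2]. In its distributed form, every set is known to a single agent. The standard algorithms [3]–[5] give each agent a full copy of the unknown vector. They work on directed graphs, but their messages grow with the problem.

Xiao, Liu and Hu [1] remove this growth for sparsely coupled constraints. In their synchronous and asynchronous algorithms, an agent keeps only its own variable and those in its constraint. Coupled agents must communicate in both directions, and directed communication is left open in [1].

One response is to relay copies of each variable through a connected subnetwork [6], or a strongly connected one in the directed case [7]. On a one-way ring this gives every agent a full copy again. These constructions do not show whether another algorithm could do better. A second response is to send different parts of the vector at different times [8], [9]. This shortens messages, but it keeps full copies in storage and uses time-varying rules.

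Lower bounds on the number of real-valued messages go back to Abelson [10]. Park and Sahai [11] relate cuts to decentralized stabilization by linear time-invariant controllers. Harvey, Kleinberg and Rasala Lehman [12] go beyond cuts in network coding, in particular on directed cycles, by decoding the sources one after another. That idea is used below, but it does not apply directly. An iterative algorithm can hold information at equilibrium that its current messages no longer carry.

The main result of this paper is that asynchronous convergence, in the sense of Assumptions 2 and 3 below, rules out such memory. So does a separable Lyapunov function, such as the squared Euclidean distance used in [1]. In both cases full copies are necessary on a one-way ring. An algorithm that exploits such memory is then constructed. It sends two numbers per link on the ring, which is optimal among stable algorithms.

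Section II gives the model and Section III two examples. Section IV states the results, Section V proves them, and Section VI concludes. Quoted theorems are collected in the Appendix.

*Notation:* $P_{\mathcal A}$ is the Euclidean projection onto $\mathcal A$, and $\|\cdot\|$ is the Euclidean norm. A superscript $+$ on a state marks its next value. The Brouwer degree of $G$ on the interior of $\mathcal B$, at the value $0$, is $\deg(G,\mathcal B)$.

## II. Problem Formulation

As in [1], agent $i\in\{1,\dots,m\}$ owns a variable $x_i\in\mathbb R^{n_i}$ and a private constraint
$$\big(x_i,(x_j)_{j\in\mathcal N_i^+}\big)\in\mathcal F_i. \tag{1}$$
The sets $\mathcal F_i$ are closed and convex, and a common solution exists. The dependency graph $\mathcal G_d$ has an edge $(j,i)$ whenever $j\in\mathcal N_i^+$. Its largest out-degree is $\Delta\ge1$. The *holders* of $x_j$ are $j$ and its out-neighbors in $\mathcal G_d$.

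Following [1, Problem 2], each agent outputs an estimate of every variable it holds. An algorithm *solves* a problem if, from every initial state, all estimates converge to the corresponding parts of one solution. The edges of the communication graph $\mathcal G_c$ are called *links*.

*Assumption 1 (One-Way Communicability):* $\mathcal G_c$ is strongly connected and contains $\mathcal G_d$.

This assumption is in force throughout. Unlike [1], it does not require the reverse of a dependency edge to be a link.

Agent $i$ has a state $s_i\in\mathbb R^{d_i}$ of any finite dimension. On each outgoing link $e$ it sends a fixed list of $c_e$ coordinates of $s_i$. Let $y_i$ collect the coordinates sent to $i$. The agent updates by
$$s_i^+=f_i(s_i,y_i)$$
and outputs $h_i(s_i,y_i)$. These maps may depend on $i$, on both graphs and on $\mathcal F_i$. They may not depend on time or on other agents' constraints. The *message size* is $\max_ec_e$.

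In a *synchronous* round all agents update together. In an *asynchronous* run they update one at a time, in an order called the *schedule*. A schedule is *fair* if every agent appears infinitely often. An agent is *at rest* if its update does not change its state, and an *equilibrium* is a state at which all agents are at rest.

The lower bounds use only the following linear problems. Choose a holder $\pi(j)$ of each variable $x_j$. In the *pinning problem* with data $b=(b_j)$, agent $i$ imposes $x_j=b_j$ for every $j$ with $\pi(j)=i$, and nothing else. The unique solution is $b$.

*Assumption 2 (Regularity):* For each $\pi$, the maps $f_i,h_i$ used on pinning problems are jointly continuous in $(s_i,y_i,b)$. Each pinning problem has exactly one equilibrium $s^*(b)$, and all outputs there are correct.

Two counts describe the network.

- For a nonempty proper set $S$ of agents, $\mu(S)$ is the total dimension of the variables with holders both inside and outside $S$.
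- For a nonempty set $Z$ of links, $\sigma(Z)$ is the total dimension of the variables whose holders do not lie in one strongly connected component of $\mathcal G_c-Z$.

With $\mathrm{in}(S)$ denoting the links entering $S$, put
$$\beta=\max_S\left\lceil\frac{\mu(S)}{|\mathrm{in}(S)|}\right\rceil,\qquad \varphi=\max_Z\left\lceil\frac{\sigma(Z)}{|Z|}\right\rceil .$$
Since $\sigma(\mathrm{in}(S))\ge\mu(S)$, we have $1\le\beta\le\varphi$.

## III. Network Examples

In both examples the variables are scalar and $\mathcal G_c=\mathcal G_d$.

*Example 1 (Ring):* The links are $1\to2\to\dots\to m\to1$, with $m\ge3$. Every set $S$ has $\mu(S)=2|\mathrm{in}(S)|$, so $\beta=2$. Deleting any one link leaves only singleton components, so $\varphi=m$.

*Example 2 (Ladder):* Take two directed paths $1\to\dots\to k$ and $1'\to\dots\to k'$, the rungs $i\to i'$, and the link $k'\to1$. Each constraint involves at most three variables. The first path has one entering link and $\mu=k+1$, so $\beta>m/2$.

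## IV. Main Results

### A. Asynchronous Algorithms

*Assumption 3 (Asynchronous Convergence):* On each pinning problem and under each periodic schedule, fair or not, the state converges uniformly over bounded sets of initial states.

The limit under an unfair schedule need not be correct.

*Remark 1:* Given Assumption 2, Assumption 3 holds whenever the updates, viewed as maps of the joint state, are paracontractions in a common norm. This is the property behind [1, Theorems 3 and 4], and the norm may be arbitrary. Indeed, each run converges by Fact 1. Once it is close to its limit, so are the runs from nearby initial states, and they stay close. Compactness then gives uniform convergence.

**Theorem 1:** Under Assumptions 2 and 3, every nonempty set $Z$ of links satisfies
$$\sum_{e\in Z}c_e\ge\sigma(Z). \tag{2}$$
In particular, the message size is at least $\varphi$.

### B. Synchronous Algorithms with Separable Lyapunov Functions

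*Assumption 4 (Separability):* For each pinning problem there are functions $V_i:\mathbb R^{d_i}\to[0,\infty)$, vanishing exactly at $s_i^*(b)$, such that no synchronous round increases $\sum_iV_i(s_i)$.

**Theorem 2:**

(a) Under Assumptions 2 and 4, inequality (2) holds for every nonempty $Z$.

(b) For scalar variables, some synchronous algorithm satisfies Assumptions 2 and 4, solves every problem (1), and has message size $O(\Delta\varphi\log^3m)$.

### C. General Synchronous Algorithms

Without separability, a cut bound remains.

**Theorem 3:** Suppose a synchronous algorithm satisfies Assumption 2 and each $s^*(b)$ is locally asymptotically stable. Then every nonempty proper set $S$ of agents satisfies
$$\sum_{e\in\mathrm{in}(S)}c_e\ge\mu(S).$$
In particular, the message size is at least $\beta$.

On the ladder, every such algorithm therefore sends more than $m/2$ numbers on one link. The next construction approaches the cut bound.

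Choose a nonnegative integer circulation $\rho$ on $\mathcal G_c$ with $\rho_{(j,i)}\ge n_j$ on every dependency edge. Replace each link $e$ by $\rho_e$ parallel *arcs*, and partition the arcs into directed cycles. On each dependency edge $(j,i)$, assign one arc to each coordinate of $x_j$. All other arcs are *spare*.

The tail of each arc $a$ stores and sends a scalar $\xi_a$. Agent $i$ outputs $x_i$ and the values $\xi_a$ on its assigned entering arcs. For $X=(x,\xi)$, define:

- $\mathcal A_1$, the set where the output of each agent $i$ lies in $\mathcal F_i$;
- $\mathcal A_2$, the subspace where each assigned $\xi_a$ equals its coordinate of $x$ and each spare $\xi_a$ is zero.

Points of $\mathcal A_1\cap\mathcal A_2$ correspond bijectively to solutions of (1). Put
$$r'=X-P_{\mathcal A_1}X,\qquad r''=X-P_{\mathcal A_2}X,\qquad g=r'+r''.$$
Both sets are products over agents. Agent $i$ can therefore compute the $x_i$-component $g_i$, the entries $r'_a$ on its entering arcs, and the entries $r''_a$ on its leaving arcs.

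Number the arcs of each cycle consecutively as $1,\dots,L$. The tail of arc $a$ stores two more scalars $u_a,v_a$ and sends $v_a$. The tail of arc $1$ also stores $\omega_1$.

**Algorithm 1 (one synchronous round)**

1. The head of each arc $a$ computes $\omega_{a+1}=v_a-r'_a$. Here $\omega_{L+1}$ is distinct from $\omega_1$.
2. Each agent sets $x_i^+=x_i-\gamma g_i$.
3. On each cycle, with $\xi_0=0$, the agents set
$$u_a^+=u_a-\gamma\omega_a,\quad \xi_a^+=\xi_{a-1}+u_a,\quad v_a^+=\omega_a-r''_a,\quad \omega_1^+=\omega_1-\frac{\omega_{L+1}}{2L}.$$

The algorithm performs approximate gradient descent on the increments $u_a$ of $\xi$. The required derivative is $g_a+\dots+g_L$. It is obtained by guessing the total $\omega_1$, subtracting terms along the cycle, and correcting the guess by what is left over.

**Theorem 4:** There is $\gamma_0>0$, independent of the constraints, such that the following hold for $0<\gamma\le\gamma_0$.

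(a) Algorithm 1 solves every problem (1), satisfies the hypotheses of Theorem 3, and has $c_e=2\rho_e$.

(b) For scalar variables, $\rho$ can be chosen so that the message size is at most $2\Delta\beta$. If each vertex of $\mathcal G_d$ has equal in-degree and out-degree, message size $2$ suffices.

### D. Exact Sizes on the Ring

**Corollary 1:** On the ring of Example 1, consider algorithms that satisfy Assumption 2 and solve every problem with a unique solution. The least message sizes are as follows.

| Class of algorithms | Least message size |
|---|---|
| Asynchronous, satisfying Assumption 3 and solving under every fair schedule | $m$ |
| Synchronous, satisfying Assumption 4 | $m$ |
| Synchronous, with each $s^*(b)$ asymptotically stable | $2$ |

Each lower bound holds on every link. In the first two classes every agent thus stores at least $m$ numbers, whereas Algorithm 1 stores at most five per agent.

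## V. Proofs

We start with a standard consequence of the mod $p$ theorem.

**Lemma 1:** Let $T:\mathbb R^d\to\mathbb R^d$ be continuous. Suppose its iterates converge to $s^*$ uniformly on a closed ball $\mathcal B$ centered at $s^*$. Then $\deg(\mathrm{Id}-T,\mathcal B)\neq0$.

*Proof:* For a large prime $p$, the map $T^p$ sends $\mathcal B$ into its interior, so $\deg(\mathrm{Id}-T^p,\mathcal B)=1$. Its only fixed point in $\mathcal B$ is $s^*$, which $T$ also fixes. Apply Fact 2. ∎

Now fix $Z$ with $k=\sigma(Z)>0$. Order the strongly connected components $K_1,\dots,K_q$ of $\mathcal G_c-Z$ so that every link from a later component to an earlier one belongs to $Z$. Write $K_{<t}=K_1\cup\dots\cup K_{t-1}$.

Pin each variable counted by $\sigma(Z)$ at a holder in the last component that contains one of its holders. Pin every other variable to zero at its owner. This gives a family of pinning problems indexed by $b\in\mathbb R^k$.

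Write the joint state as $s=(w,p)$, where $w$ consists of the coordinates sent on links of $Z$. Then $\dim w\le\sum_{e\in Z}c_e$, and an agent sees later components only through $w$. Consider the following property.

**(R)** If $w^*(b)=w^*(b')$, and each agent of $K_{<t}$ has the same constraint under $b$ and $b'$, then $s^*(b)$ and $s^*(b')$ agree on $K_{<t}$.

The next lemma adapts the successive decoding argument of [12].

**Lemma 2:** Assumption 2 and (R) imply (2).

*Proof:* First, $b\mapsto w^*(b)$ is injective. Suppose that $b\ne b'$ and $w^*(b)=w^*(b')$. Let $K_t$ be the first component in which a constraint differs. Some $x_j$ pinned in $K_t$ has $b_j\ne b_j'$, and it has a holder $i\in K_{<t}$. By (R), agent $i$ has the same constraint, state and inputs at both equilibria. It therefore gives the same estimate of $x_j$, contradicting Assumption 2.

The graph of $s^*$ is closed, by continuity of the updates and uniqueness of the equilibrium. Hence the sets $\{b:\|s^*(b)\|\le N\}$, $N=1,2,\dots$, are closed. They cover $\mathbb R^k$, so one of them contains an open ball by Baire's theorem. On that ball $s^*$ is bounded with closed graph, and hence continuous. Invariance of domain now gives $\dim w\ge k$. ∎

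### A. Proof of Theorem 1

It suffices to prove (R). Take $b,b',t$ as in (R), and write
$$s^*(b)=(w^*,p^*),\qquad s^*(b')=(w^*,p').$$
All updates below use the data $b$.

Let $T_a$ update each agent of $K_a$ once, in a fixed order. By Assumption 3, the iterates $T_a^N$ converge uniformly on bounded sets to a continuous map $R_a$. This map changes only states in $K_a$. Since the entire periodic run converges, every agent of $K_a$ is at rest at $R_a(s)$. Define the *sweep*
$$\Sigma=R_q\circ\dots\circ R_1 .$$

*Step 1: If $s$ and $\Sigma(s)$ have the same $w$-part, then $\Sigma(s)=s^*(b)$.*

Each coordinate of $w$ can be changed by only one of the maps $R_a$. So $w$ has the same value after every stage of the sweep. The agents of $K_a$ are at rest after stage $a$. Subsequent stages change only later components, which those agents see only through $w$. Thus all agents are at rest at $\Sigma(s)$, and the equilibrium is unique.

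*Step 2: On a closed ball $\mathcal B$ centered at $s^*(b)$, we have $\deg(\mathrm{Id}-\Sigma,\mathcal B)\ne0$.*

By Step 1, $\Sigma$ has no fixed point on $\partial\mathcal B$. The maps $\Sigma_N=T_q^N\circ\dots\circ T_1^N$ converge to $\Sigma$ uniformly on $\mathcal B$. For large $N$, the maps $\mathrm{Id}-\Sigma$ and $\mathrm{Id}-\Sigma_N$ therefore have the same degree.

The map $\Sigma_N$ is one period of a fair schedule. By Assumption 3 its iterates converge uniformly on $\mathcal B$. Each limit is an equilibrium, so it equals $s^*(b)$. Lemma 1 applies.

*Step 3: $\Sigma(s^*(b'))=s^*(b)$.*

For $\theta\in[0,1]$, define
$$G_\theta(w,p)=\Sigma\big(w,(1-\theta)p+\theta p'\big).$$
At a fixed point of $G_\theta$, the sweep begins and ends with the same $w$. By Step 1, that fixed point must be $s^*(b)$. The homotopy thus has no fixed point on $\partial\mathcal B$, and Step 2 shows that $G_1$ has a fixed point. This point is again $s^*(b)$, so
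$$s^*(b)=G_1(w^*,p^*)=\Sigma(w^*,p')=\Sigma(s^*(b')).$$

*Step 4: Conclusion.*

The agents of $K_{<t}$ have the same constraints under $b$ and $b'$, so they are at rest at $s^*(b')$. Hence $R_1,\dots,R_{t-1}$ fix $s^*(b')$. The remaining stages do not change $K_{<t}$. Step 3 now gives (R). ∎

*Remark 2:* For affine updates on the ring, Assumption 3 can be replaced by convergence under every fair schedule from every initial state. Center the state at the equilibrium and write $s_i^+=A_is_i+B_iy_i$. Suppose that $\ell^\top A_i=\ell^\top$ with $\ell\ne0$. Every activation of $i$ then adds $\ell^\top B_iy_i$ to $\ell^\top s_i$.

Start with $\ell^\top s_i=1$ and visit the agents cyclically. At each visit to $i$, activate it one or more times, until $|\ell^\top s_i|\ge1$. This fair run does not approach the equilibrium, a contradiction. So every $\mathrm{Id}-A_i$ is invertible, and an agent's constraint and input determine its rest state. For a single link $Z$, property (R) follows by induction along the remaining path.

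### B. Proof of Theorem 2

*(a)* Take $b,b',t$ as in (R). Let $\hat s$ agree with $s^*(b')$ on $K_{<t}$ and with $s^*(b)$ elsewhere. Apply one round with data $b$.

Each agent of $K_{<t}$ has the same constraint, state and inputs as at $s^*(b')$, so its state and its term $V_i$ do not change. All other terms are zero before the round. Since the sum cannot increase, they remain zero. Thus $\hat s$ is an equilibrium, and $\hat s=s^*(b)$. This proves (R), and Lemma 2 applies.

*(b)* We use relayed copies, as in [6], [7]. Choose a directed cycle through each dependency edge. Every agent on a cycle chosen for an edge leaving $j$ keeps one copy of $x_j$ and sends it along those cycles. If no dependency edge leaves $j$, only $j$ keeps $x_j$.

The cycles for $x_j$ form a connected balanced multigraph with in-degrees at most $\Delta$. If $\mathcal L_j$ is its Laplacian, then $W_j=\mathrm{Id}-\mathcal L_j/(\Delta+1)$ is doubly stochastic with positive diagonal. By strict convexity of the square, $W_j$ is a Euclidean paracontraction whose fixed points are the consensus vectors.

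In each round, apply all the $W_j$. Then let each agent $i$ project its copies of the variables it holds onto $\mathcal F_i$. By Fact 1, this solves every problem. Assumption 2 follows, and Assumption 4 holds with $V_i=\|s_i-s_i^*\|^2$.

It remains to choose cycles that load each link lightly. Let $\kappa$ be the least possible maximum expected load when each cycle is drawn at random. By linear programming duality, there are nonnegative link lengths of total $1$ such that
$$\kappa=\delta_1+\dots+\delta_J .$$
Here $\delta_1\ge\dots\ge\delta_J$ are the lengths of the shortest cycles through the $J\le m^2$ dependency edges. Comparison with the harmonic sum gives an index $l$ with $l\delta_l\ge\kappa/(1+\ln J)$.

Divide the lengths by $\delta_l$ and apply Fact 3 to the first $l$ dependency edges. This gives a nonempty set $Z$ that meets every cycle through them, with $|Z|=O(\log^2m)/\delta_l$. Each of these $l$ edges either belongs to $Z$ or joins different strongly connected components of $\mathcal G_c-Z$. Therefore
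$$l\le|Z|+\Delta\sigma(Z)\le(1+\Delta\varphi)|Z|,$$
and $\kappa=O(\Delta\varphi\log^3m)$.

Finally, draw the cycles independently, as in randomized rounding [13]. A Chernoff bound and a union bound over the links give a choice with maximum load $O(\kappa+\log m)$. ∎

### C. Proof of Theorem 3

The argument is a degree obstruction in the spirit of Brockett [14]. Let $k=\mu(S)>0$. Pin the variables counted by $\mu(S)$ at holders outside $S$, with data $b\in\mathbb R^k$. Pin all other variables to zero.

Let $s_S$ be the joint state of $S$, and let $w$ consist of the coordinates sent into $S$. The update of $S$ is a continuous map $\Phi(s_S,w)$. Choosing a holder in $S$ for each counted variable gives a continuous output $H(s_S,w)\in\mathbb R^k$. Neither map depends on $b$, and $H=b$ at equilibrium.

Let $T_b$ be the synchronous round. Asymptotic stability gives a closed ball $\mathcal B$ about $s^*(0)$ on which the iterates of $T_0$ converge uniformly to $s^*(0)$. By Lemma 1, $\deg(\mathrm{Id}-T_0,\mathcal B)\ne0$. Choose a closed ball $\mathcal Q$ about $0$ so small that no $T_b$ with $b\in\mathcal Q$ has a fixed point on $\partial\mathcal B$.

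On $\mathcal B\times\mathcal Q$, define
$$G(s,b)=\big(s-T_b(s),\,H(s_S,w)\big).$$
Deform the second component linearly to $b$. Then replace $T_b$ by $T_{\theta b}$, with $\theta$ decreasing from $1$ to $0$. Throughout, the only zero is $(s^*(0),0)$. Hence
$$\deg(G,\mathcal B\times\mathcal Q)=\deg(\mathrm{Id}-T_0,\mathcal B)\ne0 .$$

Replace $\Phi$ and $H$ in $G$ by polynomial maps $\tilde\Phi$ and $\tilde H$ of $(s_S,w)$ that are sufficiently close to them on $\mathcal B$. The degree is unchanged, so the image of the new map contains a neighborhood of zero. In particular, the image of
$$(s_S,w)\mapsto\big(s_S-\tilde\Phi(s_S,w),\,\tilde H(s_S,w)\big)$$
has nonempty interior. By Sard's theorem, $\dim s_S+\dim w\ge\dim s_S+k$. ∎

### D. Proof of Theorem 4

*(a)* Put $r=(r',r'')$ and $U=(x,u)$. Let $M$ be the invertible matrix that keeps $x$ and replaces $u$, on each cycle, by its partial sums. Let $z$ collect all stored $\omega_1$ and $v_a$. Then
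$$z^+=Az+Br,\qquad U^+=U-\gamma(Cz+Dr),$$
with matrices independent of $\gamma$ and of the constraints.

On a cycle of length $L$, put $\theta=1/(2L)$. A nonzero eigenvalue $\lambda$ of the corresponding block of $A$ satisfies $\lambda=1-\theta\lambda^{-L}$. If $|\lambda|\ge1$, then $|\lambda^{-1}-1|\le\theta$, and so $|\lambda^{-L}-1|\le L\theta=1/2$. This gives $|\lambda|\le1-\theta/2$, a contradiction. Hence $A$ is Schur stable.

For constant $r$, the steady state of $z$ has $\omega_{L+1}=0$ and $\omega_{a+1}=\omega_a-g_a$. Thus $\omega_a=g_a+\dots+g_L$, which means that
$$\big(D+C(\mathrm{Id}-A)^{-1}B\big)r=M^\top g .$$
As is usual for two-time-scale systems, define $\tilde U=U-\gamma C(\mathrm{Id}-A)^{-1}z$. Substitution gives the exact recursion
$$\tilde U^+=\tilde U-\gamma M^\top g. \tag{3}$$

The errors $\eta_a=\xi_a-(u_1+\dots+u_a)$ satisfy
$$\eta_a^+=\eta_{a-1}+\gamma(\omega_1+\dots+\omega_a),\qquad \eta_0=0 .$$
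With $\zeta=(z,\eta/\gamma)$, it follows that
$$\zeta^+=\hat A\zeta+\hat Br,\qquad X-M\tilde U=\gamma\hat C\zeta. \tag{4}$$
These matrices are also independent of $\gamma$ and of the constraints. The matrix $\hat A$ is block triangular, and its diagonal blocks are $A$ and a nilpotent shift. It is therefore Schur stable. The discrete Lyapunov equation yields a positive definite quadratic form $Q$ and a constant $k_1>0$ with
$$Q(\zeta^+)\le Q(\zeta)-\|\zeta\|^2+k_1\|r\|^2. \tag{5}$$

Let $Y\in\mathcal A_1\cap\mathcal A_2$. The variational inequality for each projection gives $\langle g,X-Y\rangle\ge\|r\|^2$. By (3) and (4),
$$\begin{aligned}
\|\tilde U^+-M^{-1}Y\|^2-\|\tilde U-M^{-1}Y\|^2
&=-2\gamma\langle g,X-Y\rangle+2\gamma^2\langle g,\hat C\zeta\rangle+\gamma^2\|M^\top g\|^2\\
&\le-2\gamma\|r\|^2+\gamma^2\big(\tfrac12\|\zeta\|^2+k_2\|r\|^2\big),
\end{aligned}$$
where $k_2$ depends only on $\hat C$ and $M$.

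Set $\gamma_0=1/(k_1+k_2)$ and $E_Y=\|\tilde U-M^{-1}Y\|^2+\gamma^2Q(\zeta)$. Adding $\gamma^2$ times (5) gives
$$E_Y^+\le E_Y-\gamma\|r\|^2-\tfrac12\gamma^2\|\zeta\|^2. \tag{6}$$

The map from the joint state to $(\tilde U,\zeta)$ is a linear bijection. So $E_Y$ is the squared distance, in one fixed norm, to the state $s_Y$ with $\tilde U=M^{-1}Y$ and $\zeta=0$. Every $s_Y$ is an equilibrium. At every other state $(r,\zeta)\ne0$, and (6) gives a strict decrease.

The round is therefore a paracontraction whose fixed points are exactly the states $s_Y$. Fact 1 gives convergence to a solution. On a pinning problem $Y$ is unique, so the equilibrium is unique and asymptotically stable. The updates and outputs are then affine in the state and in $b$, which gives Assumption 2. Each arc carries only $\xi_a$ and $v_a$, so $c_e=2\rho_e$.

*(b)* At most $\Delta\mu(S)\le\Delta\beta|\mathrm{in}(S)|$ dependency edges leave any set $S$. By Fact 4, there is an integer circulation that is at least $1$ on dependency edges and at most $\Delta\beta$ on all links. If $\mathcal G_d$ is balanced, its indicator function is itself a circulation. ∎

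### E. Proof of Corollary 1

Apply Theorems 1 and 2(a) to a single link, and Theorem 3 to a single agent. This gives the three lower bounds. The relay algorithm of Section V-B has message size $m$ on the ring, and Algorithm 1 has message size $2$.

For the asynchronous case, let agent $i$ store and send $s_i\in\mathbb R^m$. When activated, it replaces $s_i$ by the projection of $s_{i-1}$ onto its constraint, viewed as a subset of $\mathbb R^m$. Every state then arises from one of the $m$ initial vectors by consecutive cyclic projections. The least number of projections behind any state never decreases, and it grows over each interval in which all agents are activated.

By Fact 1, all states converge to the unique solution under every fair schedule. On a pinning problem, every fair periodic run reaches the solution within $m$ periods. If a periodic schedule omits an agent, that agent's state is constant, and the others become constant within $m$ periods. Thus Assumptions 2 and 3 hold. ∎

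## VI. Conclusion and Future Works

Within the model of Section II, the small messages of [1] can be kept on a one-way ring, but only by giving up both asynchronous convergence in the sense of Assumption 3 and a separable Lyapunov function. Either property forces full copies. On the ladder, even general stable synchronous algorithms need messages of linear size.

The lower bounds do not cover time-varying or discontinuous rules, or algorithms with several equilibria on a pinning problem. Theorem 4 makes no claim about speed, since its step size depends on the network. It remains open whether the factor $\Delta$ can be removed, and whether Theorem 1 is nearly tight on every network.

## Appendix: Quoted Results

A continuous map $T$ is a *paracontraction* in a given norm if it brings every non-fixed point strictly closer to every fixed point.

*Fact 1 ([15]):* Take finitely many paracontractions of $\mathbb R^d$, in one norm and with a common fixed point. Any iteration that applies each of them infinitely often converges to a common fixed point. Projections onto nonempty closed convex sets are Euclidean paracontractions.

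*Fact 2 (Mod $p$ theorem [16], [17]):* Let $T:\mathbb R^d\to\mathbb R^d$ be continuous, $p$ a prime and $\mathcal B$ a closed ball. Suppose that $T^p$ has no fixed point on $\partial\mathcal B$, and that $T$ maps the fixed points of $T^p$ in $\mathcal B$ into $\mathcal B$. Then $\deg(\mathrm{Id}-T^p,\mathcal B)\equiv\deg(\mathrm{Id}-T,\mathcal B)\pmod p$.

*Fact 3 ([18]):* In a digraph on $m$ vertices, let nonnegative edge lengths of total $\tau$ give length at least $1$ to every cycle that uses an edge from a specified set. Then some set of $O(\tau\log^2m)$ edges meets all these cycles.

*Fact 4 ([19]):* Given integer bounds $0\le l_e\le u_e$ on a digraph, an integer circulation between them exists if and only if $\sum_{e\text{ leaving }S}l_e\le\sum_{e\text{ entering }S}u_e$ for every vertex set $S$.
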